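# A Short Proof of Tütüncü's Theorem on Infeasible-Interior-Point Potential Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tütüncü introduced a potential function for infeasible interior points of a linear program and its dual. He proved that a point with sufficiently low potential, satisfying one centrality condition on an auxiliary variable, either is approximately optimal or shows that all feasible solutions of the primal, or all those of the dual, have large norm. We prove this theorem, with its original constants, by comparing a quadratic lower bound and a linear upper bound on the auxiliary variable. We also give a short proof that the potential can be lowered by $2/9$ in one step while keeping the centrality condition, provided that the constraint matrix has full row rank and the centrality parameter is at most $(n+1)/3$, where $n$ is the number of variables. This step uses a different direction from Tütüncü's and improves his iteration bound by a factor of order $\sqrt n$.

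**Key words:** linear programming, potential reduction, infeasible interior points, approximate infeasibility certificates.

**AMS Subject classification:** 90C05, 90C51.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We are concerned with the linear program

$$(LP)\qquad \min\{c^Tx:\ Ax=b,\ x\ge 0\}$$

and its dual

$$(LD)\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge 0\}.$$

Neither problem is assumed to be feasible.

The primal-dual potential function of Tanabe [6] and Todd and Ye [7] measures progress on this pair by a single number. Kojima, Mizuno, and Yoshise [3] showed how to lower it by a constant from any strictly feasible point. The homogeneous model of Goldman and Tucker [1], as developed by Ye, Todd, and Mizuno [12] and by Xu, Hung, and Ye [10], removes the need for a feasible start. Todd and Ye [8] gave approximate Farkas lemmas and stopping rules that draw conclusions about infeasibility from inexact iterates.

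Tütüncü [9] combined these developments in a potential function $\psi$ defined at infeasible points. His main result, Theorem 4.2 of [9], concerns points where $\psi$ is below an explicit threshold and an auxiliary variable $\kappa$ satisfies a centrality condition. Such a point either is approximately optimal or proves that (LP) or (LD) has no feasible solution of small norm. His proof distinguishes cases according to the size of the average complementarity, and then according to which objective value is large. It carries exponentials of $\psi$ through a sequence of estimates and ends with a lemma from [8]. We know of no later simplification. Our numbering and comparisons refer to the technical report version of [9]; we did not have access to the text of the journal version.

The proof given here needs neither the case distinctions nor the lemma. A low potential bounds $\kappa$ from below by a quadratic function of the residual. The absence of an infeasibility certificate bounds $\kappa$ from above by a linear function of the residual. The two bounds are compatible only when the residual is small.

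Tütüncü also gives an algorithm that reaches the threshold. It switches between two directions, and its analysis draws on estimates from [2, 3, 11] to guarantee a decrease of $0.1/\sqrt{n+1}$ per iteration. We show that a single, different direction gives a decrease of $2/9$. This holds when $A$ has full row rank, as in [9], and for a range of centrality parameters that includes his. The direction comes from the idea, used by Nesterov, Todd, and Ye [5], of holding the residual of the homogeneous model fixed while decreasing a barrier; see also the recent account by Nesterov [4].

Section 2 contains the proof of the main theorem. Section 3, which is not needed for that proof, treats the algorithm. No result from the literature is used in either section. Throughout, $\|\cdot\|$ is the Euclidean norm, subscripts denote components, superscripts count iterations, and

$$M:=\max\{\|b\|,\|c\|\}.$$

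## 2 The potential function and the main theorem

Call $z=(x,y,s,\kappa)$ an *interior point* if $x>0$, $s>0$ and $\kappa>0$. Its residual and its potential are

$$r(z):=\max\{\|Ax-b\|,\ \|A^Ty+s-c\|,\ c^Tx+\kappa-b^Ty\},$$

$$\psi(z):=(2n+2)\ln r(z)-\sum_{i=1}^n\ln x_is_i-\ln\kappa .$$

The residual is positive, because its third term equals $x^Ts+\kappa$ when the first two vanish. For $\lambda>0$, the centrality condition of [9] is

$$\kappa\ \ge\ \lambda\,\frac{x^Ts+\kappa}{n+1}.\tag{1}$$

**Theorem 2.1 (Tütüncü [9])** *Let $0<\epsilon<M$, $\lambda>0$ and $\gamma\ge1$. Let $z$ be an interior point that satisfies (1) and*

$$\psi(z)\ \le\ \psi^*:=(2n+2)\ln\epsilon+(n+1)\ln\frac{\lambda}{5\gamma M}.\tag{2}$$

*Then at least one of the following holds:*

*(i) $r(z)<\epsilon$, and hence $\max\{\|Ax-b\|,\ \|A^Ty+s-c\|,\ c^Tx-b^Ty\}<\epsilon$.*

*(ii) $b^Ty>\gamma\|A^Ty+s\|$, and hence every $\hat x$ feasible for (LP) has $\|\hat x\|>\gamma$.*

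*(iii) $-c^Tx>\gamma\|Ax\|$, and hence every $(\hat y,\hat s)$ feasible for (LD) has $\|(\hat y,\hat s)\|\ge\|\hat y\|>\gamma$.*

PROOF: The consequences stated in (ii) and (iii) hold because, for feasible $\hat x$ and $(\hat y,\hat s)$ respectively,

$$b^Ty\le\hat x^T(A^Ty+s)\le\|\hat x\|\,\|A^Ty+s\|,\qquad -c^Tx\le-\hat y^TAx\le\|\hat y\|\,\|Ax\|.\tag{3}$$

Suppose now that $b^Ty\le\gamma\|A^Ty+s\|$ and $-c^Tx\le\gamma\|Ax\|$. Write $r=r(z)$ and $t=r/\epsilon$. Both norms are at most $M+r$, so

$$\kappa\ \le\ r+b^Ty-c^Tx\ \le\ r+2\gamma(M+r)\ \le\ \gamma M(3t+2),\tag{4}$$

where the last step uses $\gamma\ge1$ and $r\le Mt$.

By (1), the arithmetic mean of $x_1s_1,\dots,x_ns_n,\kappa$ is at most $\kappa/\lambda$, and so is their geometric mean. Thus $\psi(z)\ge(n+1)\ln(\lambda r^2/\kappa)$, and (2) gives

$$\kappa\ \ge\ 5\gamma M t^2.\tag{5}$$

Hence $5t^2\le3t+2$, which forces $t\le1$. The last step of (4) is in fact strict, since $0<\epsilon<M$ and $t>0$. So $t\neq1$, and (i) holds. $\square$

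Applying the theorem to an iterate $z^k$ gives Theorem 4.2 of [9], with the same threshold. The further assumptions made there, that $\epsilon<\min\{\|b\|,\|c\|\}$ and that the potentials tend to $-\infty$, are not needed.

The ingredients of the proof are all present in [9]. The inequality of the means is used there, (3) is the elementary half of the lemma of Todd and Ye [8], and an estimate resembling (4) appears in the discussion after Corollary 4.1 of [9]. The saving comes from what is eliminated. The original proof replaces the residual by a bound involving $\psi$ and the average complementarity, and must then treat large and small values of that average separately. Here (1) removes the average at once, leaving one quadratic inequality in the residual.

**Corollary 2.1** *Let $\epsilon,\lambda,\gamma$ be as in Theorem 2.1 and let $\delta>0$. Suppose that the interior points $z^0,z^1,\dots$ satisfy (1) and that $\psi(z^{k+1})\le\psi(z^k)-\delta$ for each $k$. Then $z^k$ satisfies (i), (ii) or (iii) whenever*

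$$k\ \ge\ \frac1\delta\left(\psi(z^0)+(n+1)\ln\frac{5\gamma M}{\lambda\epsilon^2}\right).$$

PROOF: For such $k$ we have $\psi(z^k)\le\psi(z^0)-k\delta\le\psi^*$. $\square$

Since $\delta$ may depend on $n$, this is Corollary 4.1 of [9].

## 3 A potential-reduction algorithm

In this section $A$ has full row rank. Our aim is to produce the iterates required by Corollary 2.1, with $\delta=2/9$.

Fix an interior point $z$, and put $\omega_0=\kappa$ and $\omega_i=x_is_i$ for $i=1,\dots,n$. Given $h=(h_0,\dots,h_n)$, consider the following system in $\Delta z=(\Delta x,\Delta y,\Delta s,\Delta\kappa)$ and $\Delta\tau$:

$$\begin{aligned}
A\Delta x-b\Delta\tau&=0,\\
A^T\Delta y+\Delta s-c\Delta\tau&=0,\\
c^T\Delta x+\Delta\kappa-b^T\Delta y&=0,\\
\kappa\Delta\tau+\Delta\kappa&=h_0,\\
s_i\Delta x_i+x_i\Delta s_i&=h_i,\qquad i=1,\dots,n.
\end{aligned}\tag{6}$$

This is the Newton system of the homogeneous model [10] at $\tau=1$, with the residuals left unchanged. Introduce the relative changes

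$$p_0=\Delta\tau,\qquad q_0=\frac{\Delta\kappa}{\kappa},\qquad p_i=\frac{\Delta x_i}{x_i},\qquad q_i=\frac{\Delta s_i}{s_i}\quad(i=1,\dots,n).$$

The last $n+1$ equations of (6) then read $\omega_i(p_i+q_i)=h_i$. Sums written without limits run over $i=0,\dots,n$. We begin with a standard fact.

**Lemma 3.1** *For every $h$, system (6) has a unique solution, and this solution satisfies*

$$\sum\omega_ip_iq_i=0,\qquad \sum\omega_i(p_i^2+q_i^2)=\sum\frac{h_i^2}{\omega_i}.\tag{7}$$

PROOF: For any solution, the first three equations give

$$\sum\omega_ip_iq_i=\Delta x^T(c\Delta\tau-A^T\Delta y)+\Delta\tau(b^T\Delta y-c^T\Delta x)=(b\Delta\tau-A\Delta x)^T\Delta y=0.$$

The second identity follows by expanding $\sum\omega_i(p_i+q_i)^2$. If $h=0$, then (7) forces $p=q=0$, so $A^T\Delta y=0$ and $\Delta y=0$. The system is square, and is therefore nonsingular. $\square$

As in [3], we scale the step by the smallest product. Only two products are asked to grow: the smallest one, which lowers the potential, and $\omega_0$, which protects (1). Choose $j\in\{0,\dots,n\}$ with $\omega_j$ minimal, let $J=\{0,j\}$ (a singleton if $j=0$), and set

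$$h_i=\begin{cases}\omega_j/3,& i\in J,\\ 0,& i\notin J,\end{cases}\qquad\qquad z^+=\frac{z+\Delta z}{1+\Delta\tau},\tag{8}$$

where $(\Delta z,\Delta\tau)$ solves (6) for this $h$.

**Proposition 3.1** *Let $0<\lambda\le(n+1)/3$, and let $z$ be an interior point satisfying (1). Then $z^+$ is a well-defined interior point, it satisfies (1), and $\psi(z^+)\le\psi(z)-2/9$.*

PROOF: Let $\sigma=\sum_{i\in J}\omega_j/\omega_i$, so that $1\le\sigma\le2$. From (7) and the minimality of $\omega_j$,

$$\sum(p_i+q_i)=\frac\sigma3,\qquad \omega_j\sum(p_i^2+q_i^2)\ \le\ \sum\omega_i(p_i^2+q_i^2)=\frac{\sigma\omega_j}{9}.\tag{9}$$

In particular $|p_i|,|q_i|\le\sqrt2/3<1/2$ for all $i$. So $1+\Delta\tau>0$, and $z^+$ is an interior point.

The first three equations of (6) give $r(z^+)=r(z)/(1+\Delta\tau)$. The division in (8) also affects the $2n+1$ positive variables. Hence the net coefficient of $\ln(1+\Delta\tau)=\ln(1+p_0)$ in $\psi(z)-\psi(z^+)$ is $(2n+2)-(2n+1)=1$. Using (9) and the inequality $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$, we obtain

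$$\psi(z)-\psi(z^+)=\sum\big[\ln(1+p_i)+\ln(1+q_i)\big]\ \ge\ \frac\sigma3-\frac\sigma9\ \ge\ \frac29 .$$

It remains to check (1), which says that $\omega_0\ge\frac{\lambda}{n+1}\sum\omega_i$. Up to the common factor $(1+\Delta\tau)^{-2}$, the numbers $\omega_i$ belonging to $z^+$ are

$$\omega_i(1+p_i)(1+q_i)=\omega_i+h_i+\omega_ip_iq_i .$$

By (7), their sum exceeds $\sum\omega_i$ by $\sum h_i\le2\omega_j/3$. The right side of the condition therefore grows by at most $2\omega_j/9$. By (9),

$$|\omega_0p_0q_0|\le\tfrac12\,\omega_0(p_0^2+q_0^2)\le\omega_j/9,$$

so the left side grows by at least $\omega_j/3-\omega_j/9=2\omega_j/9$. $\square$

We use this step together with the stopping tests of [9].

**Algorithm 1** Take $0<\epsilon<M$, $\gamma\ge1$, $0<\lambda\le(n+1)/3$, and an interior point $z^0$ satisfying (1). For $k=0,1,\dots$:

1) If $\max\{\|Ax^k-b\|,\ \|A^Ty^k+s^k-c\|,\ c^Tx^k-b^Ty^k\}<\epsilon$, STOP.

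2) If $b^Ty^k>\gamma\|A^Ty^k+s^k\|$ or $-c^Tx^k>\gamma\|Ax^k\|$, STOP.

3) Compute $z^+$ from $z=z^k$ by (6) and (8).

4) Let $z^{k+1}$ be $z^+$, or any other interior point that satisfies (1) and has potential at most $\psi(z^k)-2/9$.

**Theorem 3.1** *Suppose that $A$ has full row rank. Algorithm 1 stops after at most*

$$\max\left\{0,\ \left\lceil\frac92\left(\psi(z^0)+(n+1)\ln\frac{5\gamma M}{\lambda\epsilon^2}\right)\right\rceil\right\}$$

*updates. A stop in step 1 gives a point that is optimal to within $\epsilon$ in the sense of that step. A stop in step 2 proves that (LP), or (LD), has no feasible solution of norm at most $\gamma$.*

PROOF: By Proposition 3.1, the iterates satisfy the hypotheses of Corollary 2.1 with $\delta=2/9$. Each of (i), (ii) and (iii) triggers a stopping test. The meaning of a stop in step 2 follows from (3). $\square$

For example, take all components of $x^0$ and $s^0$ equal to one, $y^0=0$, $\kappa^0=1$ and $\lambda=2/3$. Then $\psi(z^0)=(2n+2)\ln r(z^0)$, and the bound is the nonnegative part of

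$$\left\lceil\frac92\,(n+1)\ln\frac{15\,\gamma M\,r(z^0)^2}{2\epsilon^2}\right\rceil .$$

The analysis in [9] requires $\lambda<(2n+2)^{-2}$ and gives the bound of Theorem 3.1 with $10\sqrt{n+1}$ in place of $9/2$. Our improvement comes from changing the direction, and we make no new claim about the two directions used there. Step 4 preserves the freedom that motivated [9]: separate primal and dual step sizes, or any other heuristic, may be tried first, with $z^+$ available when they fail. Path-following methods for the homogeneous model [12] still have the better dependence $\sqrt n$ on the dimension, but they must keep all the products $\omega_i$ near their average, whereas Algorithm 1 imposes only (1).

## References

[1] A. J. Goldman and A. W. Tucker, "Theory of linear programming," in: H. W. Kuhn and A. W. Tucker, eds., *Linear Inequalities and Related Systems*, Princeton University Press, Princeton, NJ (1956) pp. 53-97.

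[2] O. Güler and Y. Ye, "Convergence behavior of interior-point algorithms," *Mathematical Programming*, 60 (1993) pp. 215-228.

[3] M. Kojima, S. Mizuno, and A. Yoshise, "An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems," *Mathematical Programming*, 50 (1991) pp. 331-342.

[4] Yu. Nesterov, "Theorem of alternative for extended homogeneous linear system and its application in conic optimization," arXiv:2603.21500 (2026).

[5] Yu. Nesterov, M. J. Todd, and Y. Ye, "Infeasible-start primal-dual methods and infeasibility detectors for nonlinear programming problems," *Mathematical Programming*, 84 (1999) pp. 227-267.

[6] K. Tanabe, "Centered Newton method for mathematical programming," in: M. Iri and K. Yajima, eds., *Lecture Notes in Control and Information Sciences*, Springer-Verlag, Berlin (1988) pp. 197-206.

[7] M. J. Todd and Y. Ye, "A centered projective algorithm for linear programming," *Mathematics of Operations Research*, 15 (1990) pp. 508-529.

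[8] M. J. Todd and Y. Ye, "Approximate Farkas lemmas and stopping rules for iterative infeasible-point algorithms for linear programming," *Mathematical Programming*, 81 (1998) pp. 1-21.

[9] R. H. Tütüncü, "An infeasible-interior-point potential-reduction algorithm for linear programming," Technical Report 1136, School of Operations Research and Industrial Engineering, Cornell University (1996). Revised version in *Mathematical Programming*, 86 (1999) pp. 313-334.

[10] X. Xu, P.-F. Hung, and Y. Ye, "A simplified homogeneous and self-dual linear programming algorithm and its implementation," *Annals of Operations Research*, 62 (1996) pp. 151-171.

[11] Y. Ye, K. O. Kortanek, J. Kaliski, and S. Huang, "Near boundary behavior of primal-dual potential-reduction algorithms for linear programming," *Mathematical Programming*, 58 (1993) pp. 243-255.

[12] Y. Ye, M. J. Todd, and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research*, 19 (1994) pp. 53-67.
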